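\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\bX}{\mathbf X}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\setlist{itemsep=3pt,topsep=5pt}

\title{Offline Policy Optimization by Ordinary Least Squares\\under All-Policy Linear Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

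\begin{document}
\maketitle
\begin{abstract}
Zheng recently proved that a near-optimal policy can be computed in polynomial time from offline trajectories when all deterministic Markov policies have linear action values and occupancies covered by the data. We give a short proof through a simpler algorithm. It adds underestimates of the later action gaps to each logged return and runs ordinary least squares once per layer. The analysis needs two elementary moment bounds and no uniform convergence, and the bit implementation is Gaussian elimination. With horizon $H$, dimension $d$, and coverage coefficient $C$, the algorithm uses $O(CH^7(d+\log(H/\delta))^2\eps^{-2})$ trajectories, which is below the original budget for all parameter values. No bound on the norms of the features or coefficients is required.
\end{abstract}

\section{Introduction}
Linearity of every policy's action values does not make the Bellman backup of an estimated value linear. A learner that regresses backward must therefore keep its own estimation errors from pushing later targets out of the linear class. Zheng~\cite{zheng} achieves this with stopped returns and obtains a polynomial-time offline algorithm. Most of that proof is spent certifying and computing the fits. The error of a fit is transferred from its own sample to the population, and from there to a separate reference sample, each time by covering a ball of coefficients. This requires constrained regressions, whose exact implementation uses the ellipsoid method and a feasibility-preserving rounding of the coefficients.

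Our labels are complete logged returns with an additive correction. The gap of an action is its value deficit relative to the best action at the same state. For each later logged action, we add a number between zero and its gap. The corrected value of a state then lies between its worst and best action values, so the mean label is an average of true action-value functions and is exactly linear. Each correction is also close to the full gap, so the mean labels nearly solve the Bellman optimality equation.

We certify each fit on its own sample. There the least-squares error is a projection of the noise, and Cauchy--Schwarz bounds the error at any other point by its leverage. The average truncated leverage is small because the samples are exchangeable and a projection of rank at most $d$ has trace at most $d$. Neither fact involves the size of the coefficients.

As a result, the reference sample, both covering arguments, the determinant bound, the search for a sample size, the ellipsoid method, and the coefficient grid are all unnecessary. Apart from basic probability and dynamic programming, we use two outside results: Hoeffding's lemma and the polynomial bit complexity of Gaussian elimination.

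\paragraph{Related work.}
Tkachuk, Weisz, and Szepesv\'ari~\cite{tws} establish polynomial sample complexity in this setting, and Tkachuk, Szepesv\'ari, and Tan~\cite{tst} sharpen the analysis. The computational theorem is due to Zheng~\cite{zheng}. From that paper we keep the backward pass with fresh blocks, the principle that a continuation value inside the true action range is realized by a witness policy, the transfer of truncated leverage by coverage, and the use of a grid to keep labels rational. Randomizing between high-value and low-value actions goes back to Weisz, Gy\"orgy, and Szepesv\'ari~\cite{wgs}. Adding estimated gaps to observed outcomes is a standard device for dynamic treatment regimes~\cite{murphy,robins,huang}, where thresholding has been used to reduce bias near ties~\cite{moodie,cms}. Our noise bound uses the Gaussian linearization of Hsu, Kakade, and Zhang~\cite{hkz}. Our leverage bound combines the leave-one-out trace argument, as in Cohen et al.~\cite{cohen}, with the forward and reverse martingale method of Aden-Ali et al.~\cite{acsz}. Both bounds are proved in full below. What is new is the way these ingredients are combined, and the resulting guarantee free of norm bounds.

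\section{Model and main result}\label{sec:model}
The Markov decision process has layers $h=1,\ldots,H$, measurable state spaces $\cS_h$, a finite action set $\cA$, and an arbitrary unknown initial distribution $\zeta$. The reward $R_h\in[0,1]$ has mean $r_h(s,a)$, and $P_hf(s,a)$ is the integral of $f$ against the transition kernel at $(s,a)$. A Markov policy $\pi$ has values $Q_h^\pi,V_h^\pi$, defined everywhere by the Bellman equations, and state-action occupancies $d_h^\pi$. Put $V^\pi=\E_\zeta V_1^\pi$ and $V^*=\sup_\pi V^\pi$. By dynamic programming, a deterministic Markov policy $\pi^*$ attains $V^*$. Ties are broken by a fixed ordering of $\cA$.

The learner can enumerate $\cA$ and evaluate measurable features $\phi_h:\cS_h\times\cA\to\R^d$. It observes independent complete trajectories of an unknown Markov policy $b$, whose occupancies are $\mu_h=d_h^b$.

\begin{assumption}[Linear realizability]\label{ass:linear}
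For each deterministic Markov policy $\pi$ and each $h$, some $\theta_h^\pi\in\R^d$ satisfies $Q_h^\pi(s,a)=\phi_h(s,a)^\top\theta_h^\pi$ at all $(s,a)$.
\end{assumption}

\begin{assumption}[Occupancy coverage]\label{ass:coverage}
The learner is given $C\ge1$ such that $d_h^\pi\le C\mu_h$ for each deterministic Markov policy $\pi$ and each $h$.
\end{assumption}

\begin{theorem}[Efficient learning without norm bounds]\label{thm:main}
Suppose Assumptions~\ref{ass:linear} and~\ref{ass:coverage} hold. Let $0<\eps\le1$, $0<\delta<1$, and $D=d+\lceil\log_2(2H/\delta)\rceil$. From
\[
N=2H\left\lceil400\,CH^6D^2\eps^{-2}\right\rceil
\]
trajectories, and with exactly $H$ unconstrained least-squares regressions, the algorithm of Section~\ref{sec:algorithm} computes a deterministic Markov policy $\widehat\pi$ such that
\[
\Pbb\{V^*-V^{\widehat\pi}\le7\eps/10\}\ge1-\delta.
\]
The number of arithmetic operations and feature evaluations is polynomial in
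\begin{equation}\label{eq:parameters}
H,\ d,\ C,\ \eps^{-1},\ \log(1/\delta),\ |\cA|.
\end{equation}
If $C,\eps,\delta$, the observed rewards, and the evaluated feature coordinates are rationals of encoding length at most $\ell$, then the bit cost of training, the output length, and the bit cost of computing $\widehat\pi_h(s)$ are polynomial in \eqref{eq:parameters}, $\ell$, and the costs of reading states and evaluating features.
\end{theorem}

This gives every guarantee of the main theorem of~\cite{zheng}, with our algorithm in place of the one used there. That theorem also assumes $\norm{\phi_h}_2\le1$ and $\norm{\theta_h^\pi}_2\le B$ for a known $B$, has error $27\eps/32$, and allows polynomial dependence on $\log(2+B)$. Its explicit sample budget always exceeds $N$; see Appendix~\ref{app:bits}.

\section{Algorithm: corrected returns and ordinary least squares}\label{sec:algorithm}
All norms are Euclidean, $x_+=\max\{x,0\}$, and $\clip_{[0,H]}$ maps a real number to the nearest point of $[0,H]$.

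\subsection{Data allocation and truncated leverage}
Set
\begin{equation}\label{eq:constants}
\tau=\frac{\eps}{20H},\qquad M=H^2,\qquad n=2\left\lceil\frac{CM^2D^2}{\tau^2}\right\rceil,
\end{equation}
and split the $N=Hn$ trajectories into $H$ blocks of size $n$, one for each layer. The \emph{truncated leverage} of $x\in\R^d$ relative to $x_1,\ldots,x_m$ is
\begin{equation}\label{eq:leverage}
\lambda(x;x_1,\ldots,x_m)=\min\Bigl(\{1\}\cup\Bigl\{\norm\alpha^2:\alpha\in\R^m,\ \sum_i\alpha_ix_i=x\Bigr\}\Bigr).
\end{equation}
It does not depend on the order of the list, and extending the list cannot increase it. To compute it, solve $(\sum_ix_ix_i^\top)u=x$. If there is no solution, then $x$ is outside the span of the list and $\lambda=1$. Otherwise $\alpha_i=x_i^\top u$ is the shortest representation of $x$, and $\lambda=\min\{1,x^\top u\}$.

\subsection{Backward regression and gap corrections}
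For $h=H,H-1,\ldots,1$, apply the following steps to block $h$.
\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item \textbf{Correct the returns.} Using the functions $g_{h+1},\ldots,g_H$ already defined, give each trajectory the label
\begin{equation}\label{eq:labels}
Y_h=R_h+\sum_{t=h+1}^H\bigl(R_t+g_t(S_t,A_t)\bigr).
\end{equation}
\item \textbf{Run least squares.} With $X_i=\phi_h(S_h^i,A_h^i)$, let $\widehat\theta_h$ minimize $\sum_{i=1}^n(X_i^\top\theta-Y_h^i)^2$ over $\theta\in\R^d$. To fix a choice, solve the normal equations by Gaussian elimination and set free variables to zero. Put $\widehat q_h=\clip_{[0,H]}(\phi_h^\top\widehat\theta_h)$.
\item \textbf{Underestimate the gaps.} Put $\lambda_h(s,a)=\lambda(\phi_h(s,a);X_1,\ldots,X_n)$ and define
\begin{align}
w_h(s)&=\tau+\frac{M^2D}{4\tau}\max_a\lambda_h(s,a),\label{eq:width}\\
g_h(s,a)&=\tau\left\lfloor\frac1\tau\Bigl(\max_{a'}\widehat q_h(s,a')-\widehat q_h(s,a)-2w_h(s)\Bigr)_+\right\rfloor.\label{eq:correction}
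\end{align}
These functions are evaluated only when a label needs them.
\end{enumerate}
The output is $\widehat\pi_h(s)\in\argmax_a\phi_h(s,a)^\top\widehat\theta_h$. Since clipping is monotone, this action also maximizes $\widehat q_h(s,\cdot)$. For every data set, $0\le g_h\le H$, and hence $0\le Y_h\le H+(H-1)H=M$.

\section{Underestimated gaps keep the targets linear}\label{sec:linear}
Starting from $G_{H+1}=0$, define
\begin{equation}\label{eq:recursion}
F_h=r_h+P_hG_{h+1},\qquad
G_h(s)=\sum_ab_h(a\mid s)\bigl(F_h(s,a)+g_h(s,a)\bigr).
\end{equation}
The function $F_h$ depends on the data only through blocks $h+1,\ldots,H$. Fix these blocks. Along a trajectory of block $h$ we have $Y_H=R_H$ and $Y_t=R_t+g_{t+1}(S_{t+1},A_{t+1})+Y_{t+1}$ for $h\le t<H$, so the Markov property gives
\begin{equation}\label{eq:mean}
\E[Y_h\mid S_h,A_h]=F_h(S_h,A_h).
\end{equation}
Write $F_h^{\max}(s)$ and $F_h^{\min}(s)$ for the maximum and minimum of $F_h(s,\cdot)$. The next two lemmas hold for any fixed data set.

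\begin{lemma}[Corrected state values]\label{lem:sandwich}
If $|\widehat q_h(s,a)-F_h(s,a)|\le w_h(s)$ at all $(s,a)$, then
\[
F_h^{\min}\le G_h\le F_h^{\max}\qquad\text{and}\qquad G_h\ge F_h^{\max}-5w_h.
\]
\end{lemma}
\begin{proof}
The fitted gap $\max_{a'}\widehat q_h(s,a')-\widehat q_h(s,a)$ is within $2w_h(s)$ of $\Delta=F_h^{\max}(s)-F_h(s,a)\ge0$. Rounding in \eqref{eq:correction} loses at most $\tau\le w_h(s)$. Thus $(\Delta-5w_h(s))_+\le g_h(s,a)\le\Delta$, that is,
\begin{equation}\label{eq:sandwich}
\max\{F_h(s,a),\,F_h^{\max}(s)-5w_h(s)\}\le F_h(s,a)+g_h(s,a)\le F_h^{\max}(s).
\end{equation}
Average over $a\sim b_h(\cdot\mid s)$.
\end{proof}

\begin{lemma}[Linear targets]\label{lem:linear}
If $F_t^{\min}\le G_t\le F_t^{\max}$ for all $h<t\le H$, then $0\le F_h\le H$ and $F_h=\phi_h^\top\theta_h$ for some $\theta_h\in\R^d$.
\end{lemma}
\begin{proof}
For $t>h$, write $G_t=p_tF_t^{\max}+(1-p_t)F_t^{\min}$ with $p_t:\cS_t\to[0,1]$, taking $p_t=0$ where the two extremes agree. For $u\in[0,1]^H$, define a deterministic Markov policy $\pi^u$ as follows. At a layer $t>h$ it maximizes $F_t(s,\cdot)$ if $u_t<p_t(s)$ and minimizes it otherwise. At the other layers it takes a fixed action.

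Let $U$ be uniform on $[0,1]^H$. We claim that $\E_UQ_t^{\pi^U}=F_t$ pointwise for $t=H,\ldots,h$. At $t=H$ both sides equal $r_H$. Suppose the claim holds at some $t>h$. Since $Q_t^{\pi^U}$ depends only on $U_{t+1},\ldots,U_H$, it is independent of $U_t$, and so
\[
\E_UV_t^{\pi^U}=p_tF_t^{\max}+(1-p_t)F_t^{\min}=G_t.
\]
Fubini's theorem gives $\E_UQ_{t-1}^{\pi^U}=r_{t-1}+P_{t-1}G_t=F_{t-1}$, proving the claim.

In particular, $0\le F_h\le H$. By Assumption~\ref{ass:linear}, any finite relation $\sum_jc_j\phi_h(s_j,a_j)=0$ implies $\sum_jc_jQ_h^{\pi^u}(s_j,a_j)=0$ for all $u$, and therefore $\sum_jc_jF_h(s_j,a_j)=0$. Hence the assignment $\phi_h(s,a)\mapsto F_h(s,a)$ is well defined and extends to a linear functional on $\R^d$.
\end{proof}

\section{Confidence and policy quality}\label{sec:proof}
\subsection{Each fit is certified by its own block}
Call layer $h$ \emph{good} if
\begin{equation}\label{eq:good}
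\sum_{i=1}^n\bigl(X_i^\top\widehat\theta_h-F_h(S_h^i,A_h^i)\bigr)^2\le M^2D
\qquad\text{and}\qquad
\E_{\mu_h}\lambda_h\le\frac{8D}{n}.
\end{equation}

\begin{lemma}[Backward induction]\label{lem:induction}
If all layers after $h$ are good, then $F_h=\phi_h^\top\theta_h$ for some $\theta_h$. If layer $h$ is good as well, then $|\widehat q_h(s,a)-F_h(s,a)|\le w_h(s)$ at all $(s,a)$.
\end{lemma}
\begin{proof}
Use downward induction on $h$. The second assertion at the later layers, if there are any, lets us apply Lemma~\ref{lem:sandwich} to each of them. Lemma~\ref{lem:linear} then gives $F_h=\phi_h^\top\theta_h\in[0,H]$.

Now let layer $h$ be good, fix $(s,a)$, and write $\lambda=\lambda_h(s,a)$. If $\lambda<1$, then $\phi_h(s,a)=\sum_i\alpha_iX_i$ with $\norm\alpha^2=\lambda$. Cauchy--Schwarz and \eqref{eq:good} give
\[
|\widehat q_h(s,a)-F_h(s,a)|\le\Bigl|\sum_i\alpha_iX_i^\top(\widehat\theta_h-\theta_h)\Bigr|\le M\sqrt{D\lambda}.
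\]
If $\lambda=1$, the left side is at most $H\le M\sqrt{D\lambda}$, because both values lie in $[0,H]$. In either case, $M\sqrt{D\lambda}\le\tau+M^2D\lambda/(4\tau)\le w_h(s)$.
\end{proof}

Condition on blocks $h+1,\ldots,H$ and suppose those layers are good. The pairs $(X_i,Y_h^i)$ are then i.i.d., with labels in $[0,M]$. By \eqref{eq:mean}, Lemma~\ref{lem:induction}, and the tower property, $\E[Y_h^i\mid X_i]=X_i^\top\theta_h$. Lemmas~\ref{lem:noise} and~\ref{lem:leverage} show that each of the variables
\[
T=\frac1{M^2}\sum_{i=1}^n\bigl(X_i^\top(\widehat\theta_h-\theta_h)\bigr)^2,
\qquad
T=\frac n8\,\E_{\mu_h}\lambda_h
\]
satisfies $\E e^T\le e^d$. By Markov's inequality, layer $h$ fails to be good with conditional probability at most $2e^{d-D}\le\delta/H$. Summing over the possible values of the largest bad layer, all layers are good with probability at least $1-\delta$. For the rest of this section, fix data for which this happens.

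\subsection{The performance bound}
Let $\pi$ be any deterministic Markov policy. Changing its layer-$h$ action to a maximizer of $\lambda_h(s,\cdot)$ does not change the law of $S_h$. Assumption~\ref{ass:coverage}, applied to the changed policy, gives $\E_\pi\max_a\lambda_h(S_h,a)\le C\,\E_{\mu_h}\lambda_h$. By \eqref{eq:good} and \eqref{eq:constants},
\begin{equation}\label{eq:meanwidth}
\E_\pi w_h(S_h)\le\tau+\frac{M^2D}{4\tau}\cdot\frac{8CD}{n}\le2\tau.
\end{equation}
Since $F_h=r_h+P_hG_{h+1}$, we also have the telescoping identity
\[
V^\pi-\E_\zeta G_1=\sum_{h=1}^H\E_\pi\bigl[F_h(S_h,A_h)-G_h(S_h)\bigr].
\]
By Lemmas~\ref{lem:induction} and~\ref{lem:sandwich}, the bracket is always at most $5w_h(S_h)$. For $\pi=\widehat\pi$ it is at least $-2w_h(S_h)$, because a maximizer of $\widehat q_h$ has $F_h$-value at least $F_h^{\max}-2w_h\ge G_h-2w_h$. Subtracting the identity for $\widehat\pi$ from the one for $\pi^*$ and using \eqref{eq:meanwidth},
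\[
V^*-V^{\widehat\pi}\le\sum_{h=1}^H\bigl(5\,\E_{\pi^*}w_h(S_h)+2\,\E_{\widehat\pi}w_h(S_h)\bigr)\le14H\tau=\frac{7\eps}{10}.
\]
Together with the operation and bit counts in Appendix~\ref{app:bits}, this proves Theorem~\ref{thm:main}.

\section{Horizon dependence and scope}\label{sec:scope}
This section is not needed for Theorem~\ref{thm:main}. Stopping the returns, in the spirit of~\cite{zheng}, adds a case distinction to the proof but reduces the label range.

\begin{corollary}[Stopped variant]
A variant of the algorithm has all the guarantees of Theorem~\ref{thm:main} with $N=2H\lceil1600\,CH^4D^2\eps^{-2}\rceil$.
\end{corollary}
\begin{proof}
Take $M=2H$ in \eqref{eq:constants} and \eqref{eq:width}. Let $v_h(s)$ be $(\max_a\widehat q_h(s,a)-w_h(s))_+$ rounded down to a multiple of $\tau$, and call $(s,a)$ dominated if $\widehat q_h(s,a)+w_h(s)<v_h(s)$. Use the label $R_h+\cdots+R_{t-1}+v_t(S_t)$, where $t>h$ is the first later layer whose logged pair is dominated. If there is none, use $R_h+\cdots+R_H$. These labels lie in $[0,M]$, and each is a sum of logged rewards and a multiple of $\tau$.

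Identity \eqref{eq:mean} holds once $F_h(s,a)+g_h(s,a)$ in \eqref{eq:recursion} is replaced by $v_h(s)$ at dominated pairs and by $F_h(s,a)$ at the others. Under the hypothesis of Lemma~\ref{lem:sandwich}, $F_h^{\max}-3w_h\le v_h\le F_h^{\max}$. Dominated pairs satisfy $F_h(s,a)<v_h(s)$, and the others satisfy $F_h(s,a)\ge v_h(s)-2w_h(s)$. So the replacement obeys \eqref{eq:sandwich}, and the rest of the proof is unchanged.
\end{proof}

Like the main theorem of~\cite{zheng}, our results assume exact realizability and exact feature evaluation. We do not address that paper's separate theorem on covariance coverage and approximate realizability.

\appendix

\section{Statistical guarantees for one regression block}\label{app:statistics}
For vectors $x_1,\ldots,x_m\in\R^d$, let $\bX$ be the matrix with rows $x_i^\top$. Their \emph{hat matrix} $\Pi$ is the orthogonal projection of $\R^m$ onto the column space of $\bX$. Its trace equals its rank, which is at most $d$.

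\subsection{In-sample error of least squares}
We use Hoeffding's lemma~\cite{hoeffding}: a centered random variable $\xi$ with values in an interval of length one satisfies $\E e^{c\xi}\le e^{c^2/8}$ for all real $c$.

\begin{lemma}[Projected noise]\label{lem:noise}
Let $(X_i,Y_i)_{i=1}^n$ be i.i.d.\ in $\R^d\times[0,M]$ with $\E[Y_i\mid X_i]=X_i^\top\theta$. Any least-squares solution $\widehat\theta$ satisfies $\E\exp\bigl(\norm{\bX(\widehat\theta-\theta)}^2/M^2\bigr)\le e^d$.
\end{lemma}
\begin{proof}
Condition on $X_1,\ldots,X_n$. The variables $\xi_i=(Y_i-X_i^\top\theta)/M$ are independent and satisfy the hypothesis of Hoeffding's lemma. Least squares projects the label vector onto the column space of $\bX$, so $\bX(\widehat\theta-\theta)=M\Pi\xi$. For an independent standard Gaussian vector $\gamma\in\R^n$,
\[
\E e^{\norm{\Pi\xi}^2}=\E e^{\sqrt2\,\gamma^\top\Pi\xi}\le\E e^{\norm{\Pi\gamma}^2/4}=2^{\operatorname{rank}(\Pi)/2}\le e^d.
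\]
The first equality integrates out $\gamma$, and the inequality integrates out $\xi$.
\end{proof}

\subsection{Average truncated leverage}
\begin{lemma}[Leverage of a new point]\label{lem:leverage}
Let $n$ be even and let $X_1,\ldots,X_n$ be i.i.d.\ with any law $\nu$ on $\R^d$. Then $L=\int\lambda(x;X_1,\ldots,X_n)\,\nu(dx)$ satisfies $\E e^{nL/8}\le e^d$.
\end{lemma}
\begin{proof}
First take any $x_1,\ldots,x_m$, with hat matrix $\Pi$. From $\Pi\bX=\bX$ and $\Pi^2=\Pi=\Pi^\top$ we get
\[
(1-\Pi_{jj})x_j=\sum_{k\ne j}\Pi_{jk}x_k,\qquad\sum_{k\ne j}\Pi_{jk}^2=\Pi_{jj}(1-\Pi_{jj}).
\]
If $\Pi_{jj}\le1/2$, this represents $x_j$ by the other vectors with squared coefficient norm $\Pi_{jj}/(1-\Pi_{jj})\le2\Pi_{jj}$. Otherwise $1\le2\Pi_{jj}$. Hence
\begin{equation}\label{eq:loo}
\sum_{j=1}^m\lambda\bigl(x_j;(x_k)_{k\ne j}\bigr)\le2\operatorname{tr}\Pi\le2d.
\end{equation}

For $n/2<i\le n$, put $z_i=\lambda(X_i;X_1,\ldots,X_{i-1})$, and let $Z=\prod_{i>n/2}(1+z_i)$. Permuting $X_1,\ldots,X_i$ preserves the law of the sample and leaves $z_{i+1},\ldots,z_n$ unchanged. Given these later values, the $i$ terms of \eqref{eq:loo} for $X_1,\ldots,X_i$ therefore have the same conditional mean. One of the terms is $z_i$, so $\E[z_i\mid z_{i+1},\ldots,z_n]\le2d/i\le4d/n$. Removing the factors of $Z$ in increasing order of $i$ gives
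\[
\E Z\le(1+4d/n)^{n/2}\le e^{2d}.
\]

Next let $m_i=\E[z_i\mid X_1,\ldots,X_{i-1}]=\int\lambda(x;X_1,\ldots,X_{i-1})\,\nu(dx)$. Extending a list cannot increase leverage, so $m_i\ge L$. Since $1/(1+z)\le1-z/2$ on $[0,1]$, the factor $e^{m_i/2}/(1+z_i)$ has mean at most $e^{m_i/2}(1-m_i/2)\le1$ given $X_1,\ldots,X_{i-1}$. Removing these factors in decreasing order of $i$ gives
\[
\E\frac{e^{nL/4}}Z\le\E\prod_{i>n/2}\frac{e^{m_i/2}}{1+z_i}\le1.
\]
By Cauchy--Schwarz, $\E e^{nL/8}\le(\E Z)^{1/2}\bigl(\E[e^{nL/4}/Z]\bigr)^{1/2}\le e^d$.
\end{proof}

\section{Sample budget and finite-bit implementation}\label{app:bits}

\paragraph{Comparison of budgets.}
Write $n',A',F',J'$ for the quantities called $n,A_n,F_n,J_n$ in~\cite[Section~3.1]{zheng}. By their definitions, $n'\ge2^{13}CH^4A'J'\eps^{-2}$ and $F',J'\ge D$, and each of the $H$ fitting blocks there has size at least $64H^2F'n'/A'$. That budget is thus at least $2^{19}CH^7D^2\eps^{-2}$. Ours is at most $802\,CH^7D^2\eps^{-2}$.

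\paragraph{Arithmetic cost.}
The integers $D$ and $n$ are found by doubling and binary search. For each layer we store $\Lambda_h=\sum_iX_iX_i^\top$ and a solution $\widehat\theta_h$ of the normal equations $\Lambda_h\theta=\sum_iX_iY_h^i$, which are always consistent. A label needs fewer than $H$ corrections. One correction takes $|\cA|$ feature evaluations, $|\cA|$ linear systems of size $d$, and a binary search over the integers in $[0,H/\tau]$ for the floor in \eqref{eq:correction}. Training therefore uses $O\bigl(NH(|\cA|d^3+\log(H/\tau))\bigr)$ field operations and comparisons, and at most $NH|\cA|$ feature evaluations.

\paragraph{Encoding lengths and deployment.}
Gaussian elimination decides whether a rational linear system is consistent, and finds a solution if it is, in time polynomial in the encoding length of the system~\cite{edmonds}; see also~\cite[Section~3.3]{schrijver}. Every label is a sum of at most $H$ input rewards and a number $j\tau$, with $j$ an integer in $[0,M/\tau]$. Its encoding length is therefore $O(H\ell)$, whatever was computed at the later layers. In particular, lengths do not compound during the backward pass. The normal equations have entries of length $O(nH\ell)$, so each $\widehat\theta_h$, each leverage, and each correction is computed exactly in polynomial time. The implemented algorithm is thus the one analyzed above, and these bounds hold for every data set.

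The output consists of the $H$ rational vectors $\widehat\theta_h$, each of polynomial length. Computing $\widehat\pi_h(s)$ takes $|\cA|$ feature evaluations and as many rational inner products and comparisons.

\end{document}
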